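# Sum-difference bounds on finite dominating sets for p-k-max location problems with variable k

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal solutions of a p-k-max problem on a network with $n$ customers and $m\ge n$ edges can be generated from its objective value defining facilities, which lie among $O(mn^2)$ equilibrium points. This paper asks how many of these points occur when $k$ runs through all its values. For fixed $p\ge2$ and integer weights bounded by a constant $W$, the worst-case number is shown to equal, up to a constant factor, $m$ times the extremal function of a sums-differences problem from Kakeya theory. For unit weights it is $mn^{\kappa-o(1)}$, where $\kappa\in[1.792,11/6]$ is the Katz–Tao exponent. For polynomially bounded integer edge lengths, the same bound holds up to a logarithmic factor for the smallest set of sites that represents every connected component of every optimal set. For $p=1$ and unit weights a gap remains: the worst-case number of optimal locations is $\Omega(mn^{1.688})$ and $O(mn^{\kappa})$. With weights up to $n$, the bound $O(mn^2)$ is tight for every fixed $p$.

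*Keywords:* Network location, Outlier, k-max function, Finite dominating set, Lower bound, Sums and differences

## 1. Introduction

The number of customers that a center location model should treat as outliers is rarely known in advance. A decision maker will therefore compare the optimal solutions for many values of this number. This raises the question of how many different sites such a comparison involves.

Reducing a network to a finite dominating set (FDS) is a standard technique in location theory, see, e.g., [7,8]. For center type objectives the candidates are the equilibrium points [11], of which a network with $n$ customers and $m$ edges has $O(mn^2)$. Minimizing the $k$th largest distance for all $k$ simultaneously is considered in [2] under the name of parametric minquantile problems, and an FDS for p-k-max problems on networks is derived in [15]. On the negative side, [13] excludes an FDS of polynomial size for general multifacility ordered median problems.

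Schnepper, Klamroth, Puerto and Stiglmayr [14] describe the complete optimal set of a p-k-max problem by a local analysis, and they point out that it serves all values of $k$ at once. Their reduced analysis builds a family of subdivisions for each equilibrium point that defines the objective value of an optimal solution. The number of these points is estimated there by $O(mn^2)$. For a single $k$ it is easily seen to be at most $2mn$. For all $k$ together, neither a better bound than $O(mn^2)$ nor a matching example seems to be known.

In this paper it is shown that the answer depends on the arithmetic of the weights. Let $m\ge n$ and let $p$ be fixed. If the weights may be as large as $n$, then the bound $O(mn^2)$ cannot be improved. If they are integers bounded by a constant, then it can be improved by a power of $n$. For $p\ge2$ the possible improvement is determined up to a constant factor by the sums-differences problem of Bourgain [1] and Katz and Tao [9]. In particular, finding the worst-case exponent for two facilities and unweighted customers on a path is equivalent to finding the Katz–Tao exponent, which is an open problem. For $p=1$ the same upper bound holds, but the lower bounds obtained are weaker. All results concern cardinalities, not running times.

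Section 2 fixes the notation. Section 3 reviews the sums-differences problem and states the results. The upper bounds are proven in Section 4 and the examples are constructed in Section 5. Section 6 lists the remaining gaps.

## 2. Notation and problem definition

The model is that of [14]. Let $G=(V_G,E)$ be a simple connected graph with $m$ edges of positive length, let $A(G)$ be the set of all points on its edges, and let $d$ be the shortest path distance. The customers form a set $V=\{v_1,\dots,v_n\}\subseteq V_G$ with weights $w_i>0$, and $d^w(v_i,x)=w_i\,d(v_i,x)$. If an edge $e=[s,s']$ is parametrized by arc length $t\in[0,l_e]$, then

$$d^w(v_i,t)=\min\{w_i(a_i+t),\;w_i(b_i-t)\},\qquad a_i=d(v_i,s),\quad b_i=d(v_i,s')+l_e. \tag{1}$$

As in the local analysis, solutions are treated as tuples $X\in A(G)^p$. The *p-k-max problem*, $1\le k\le n-p$, is to minimize the $k$th largest weighted distance from a customer to its closest facility. Its optimal value is denoted by $z_k>0$ and its optimal set by $\mathcal X_k$.

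A point $x$ *covers* a customer $v$ at radius $z$ if $d^w(v,x)\le z$. Thus $z_k$ is the least radius at which $p$ points can cover $n-k+1$ customers, and $\mathcal X_k$ consists of the tuples that do so. A facility of $X\in\mathcal X_k$ is *objective value defining* if it serves a non-outlier at weighted distance $z_k$. The set $EQ_{ij}$ of *equilibrium points* of $v_i\neq v_j$ is the boundary in $A(G)$ of $\{x: d^w(v_i,x)=d^w(v_j,x)\}$.

**Definition 2.1.**

(a) Let $Y_k$ be the set of objective value defining facilities $x$ of solutions in $\mathcal X_k$ such that $x\in EQ_{ij}$ and $d^w(v_i,x)=d^w(v_j,x)=z_k$ for some $i\ne j$. The elements of $Y=\bigcup_kY_k$ are called *defining points*.

(b) A finite set $F\subseteq A(G)$ is a *universal FDS* if $F^p$ meets every connected component of $\mathcal X_k$ for every $k$.

The set $Y_k$ is the input of Algorithm 1 in [14]. Part (b) requires $F^p$ to be a skeleton in the sense of [14, Remark 4.5] for all $k$.

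For $p=1$ one has $Y_k=\mathcal X_k$. Indeed, if $x\in\mathcal X_k\setminus Y_k$, then all customers at weighted distance $z_k$ from $x$ have the same distance function near $x$. A short step towards one of them would improve the objective value.

**Example 2.2.** Let $p=1$ and place eight customers of weight one at $\pm5,\pm8,\pm9,\pm12$ on a line. For $k=4$, five customers have to be covered. The shortest intervals that achieve this are $[-12,5]$, $[-9,8]$, $[-8,9]$ and $[-5,12]$, so $Y_4=\{\pm\frac12,\pm\frac72\}$. Each of these intervals $[-a,b]$ has the same *sum* $a+b=2z_4$, while the location of the facility is given by the *difference* $b-a$.

## 3. Sums and differences: Stating the bounds

Example 2.2 suggests counting the differences of pairs that have few sums.

**Definition 3.1.** For positive integers $w,w',N$, consider the finite sets $R\subset\mathbb R^2$ of pairs $(a,b)$ on which each of $a$, $b$ and $a+b$ takes at most $N$ values. Let $S_{w,w'}(N)$ be the largest number of values that $w'b-wa$ takes on such a set. Put
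$$S_W(N)=\max_{w,w'\le W}S_{w,w'}(N),$$
and let $\kappa_W$ be the least exponent with $S_W(N)\le N^{\kappa_W}$ for all $N$.

**Lemma 3.2.** *The maximum defining $S=S_{w,w'}$ is attained by a set $R\subset\mathbb Z^2$. Moreover, $S(N)\ge N$, $S(cN)\le c^3S(N)$ for $c\in\mathbb N$, and $S_W(N)=N^{\kappa_W-o(1)}$.*

**Proof.** For the first claim, apply a $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$ that is injective on the values of $w'b-wa$, and clear denominators. The set $\{1,\dots,N\}\times\{0\}$ gives the second claim. Splitting each of the three value sets into $c$ parts gives the third. Finally, the sets $R+MR'$ with $M$ large show that $S(NN')\ge S(N)S(N')$. Hence $S(N)\ge S(N_0)^{\lfloor\log N/\log N_0\rfloor}$ for every $N_0\ge2$, which gives the last claim. □

In the notation of Tao [17], $\kappa_W$ is the maximum of $\mathrm{SD}(\{0,1,\infty\};-w'/w)$ over $w,w'\le W$. The next theorem collects known estimates. Some were stated in an equivalent entropy form, see [10, Proposition 1.1] and [17, (1.2)].

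**Theorem 3.3.**

(a) (Shin [16], Katz and Tao [9]) $1.792<\log_412\le\kappa_1\le 11/6$.

(b) (Tao [17, Theorem 1.3(i)]) $\kappa_W=2-\Theta(1/\log(W+1))$.

Computer-assisted work has lowered the upper bound in (a) slightly, e.g., to $1.8264$ in [5]. Theorem 3.3 is used only to evaluate exponents.

In the following results, $m\ge n$ and $n$ is large. Instances have at most $n$ customers and at most $m$ edges, and constants may depend on the fixed parameters.

**Theorem 3.4.** *Let $p\ge2$ and $W\ge1$ be fixed, and let all weights lie in $\{1,\dots,W\}$.*

(a) *The maximum of $|Y|$ is $\Theta(m\,S_W(n))=mn^{\kappa_W-o(1)}$. On paths it is $\Theta(S_W(n))$.*

(b) *If the edge lengths are integers not exceeding $L$, then there is a universal FDS of size $O(m\,S_W(n)\log 2L)$. There are instances with $L=O(n^2)$ in which every universal FDS has size $\Omega(m\,S_W(n))$.*

**Theorem 3.5.** *Let $p=1$, let $W\ge1$ be fixed, and let all weights lie in $\{1,\dots,W\}$. Then $O(m\,S_W(n))$ points are optimal for some $k$. Conversely:*

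(a) *With $q=\max\{2,2W-1\}$ and $\lambda=\log_q\binom{q+1}2$, there can be $\Omega(mn^{\lambda})$ such points, and $\Omega(n^\lambda)$ on a path.*

(b) *With unit weights there can be $mn^{(\kappa_1+\log_23)/2-o(1)}$ such points, and hence $\Omega(mn^{1.688})$.*

Since $\lambda\ge2-1/\log_2q$, the worst-case exponent of $n$ is $2-\Theta(1/\log(W+1))$ also for one facility.

**Theorem 3.6.** *Let $p\ge1$ be fixed, and allow weights in $\{1,\dots,n\}$. Then $|Y|$ and the size of a smallest universal FDS are both $\Theta(mn^2)$ in the worst case.*

## 4. Upper bounds: Counting crossings at optimal radii

There are fewer than $n$ optimal values $z_k$, and only crossings of distance functions at these values matter.

**Lemma 4.1.** *Consider affine functions of $t$ with slopes in $\{\pm1,\dots,\pm W\}$, at most $n$ of each slope, and a set $Z$ of at most $n$ reals. There are at most $2W^2S_W(n)$ points $t$ at which two functions of different slopes have a common value $z\in Z$.*

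**Proof.** Fix one of the at most $2W^2$ pairs of slopes. If their signs differ, the condition reads $w(a+t)=w'(b-t)=z$. It implies
$$a+b=z\Big(\frac1w+\frac1{w'}\Big),\qquad (w+w')t=w'b-wa.$$
Each of $a$, $b$ and $a+b$ takes at most $n$ values, so $t$ takes at most $S_{w,w'}(n)$ values.

If the signs agree, they can be made positive by reflecting $t$. The condition then reads $w_1(a+t)=w_2(c+t)=z$ with $w_1>w_2$. For $b=c-a$ it follows that
$$b=z\Big(\frac1{w_2}-\frac1{w_1}\Big),\qquad (w_1-w_2)t=w_2b-(w_1-w_2)a.$$
Again $a$, $b$ and $a+b=c$ take at most $n$ values each, so $t$ takes at most $S_{w_1-w_2,\,w_2}(n)$ values. □

**Corollary 4.2.** *For every $p\ge1$, weights in $\{1,\dots,W\}$ and arbitrary edge lengths,*
$$|Y|\le m\,(2W^2S_W(n)+n+2).$$
*On a path the factor $m$ can be omitted.*

**Proof.** On each edge, set aside the two end nodes and the at most $n$ breakpoints of the functions (1). Near any other defining point $x\in EQ_{ij}$, the distance functions of $v_i$ and $v_j$ are affine. Their slopes differ, since otherwise they would agree near $x$ and $x$ would not be a boundary point. Apply Lemma 4.1 with $Z=\{z_1,\dots,z_{n-p}\}$.

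A path can be parametrized as a single interval, with distance functions $w_i|t-t_i|$. The argument then has to be applied only once. □

A universal FDS must also represent facilities that have some freedom to move. This is achieved by rounding at the scale of that freedom.

**Theorem 4.3.** *Let $p\ge1$. Every instance has a universal FDS of size $O(mn^2)$. If the weights lie in $\{1,\dots,W\}$ and the edge lengths in $\{1,\dots,L\}$, then there is one of size at most*
$$m+1+mW^2(2+\log_2L)\,S_W(4n).$$

**Proof.** Let $x$ be a facility of $X\in\mathcal X_k$, located on an edge $e$. Among the points of $e$ that cover at radius $z_k$ all customers covered by $x$, let $I=[t_1,t_2]$ be the connected component containing $x$. The product of these $p$ intervals is a connected subset of $\mathcal X_k$. It thus suffices that $F$ meets every interval $I$ arising in this way.

Put the at most $m+1$ nodes into $F$, and assume that $I$ lies in the interior of $e$. Some customer $v_i$ is lost immediately to the right of $t_2$, and some customer $v_j$ immediately to the left of $t_1$. Write $w=w_i$, $w'=w_j$ and $\zeta=z_k(1/w+1/w')$. By (1),
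$$I=[\,b_j-z_k/w',\;z_k/w-a_i\,],$$
and $I$ has length $\delta=\zeta-a_i-b_j\ge0$. Whenever $\hat a\ge a_i$, $\hat b\ge b_j$ and $\hat a+\hat b\le\zeta$, the point
$$\hat t=\frac{w'\hat b-w\hat a}{w+w'}$$
lies in $I$, because it is a convex combination of the ends of the nonempty subinterval $[\hat b-z_k/w',\,z_k/w-\hat a]$. The choice $\hat a=a_i$, $\hat b=b_j$ gives at most $n^2$ points per edge and proves the first claim.

For integer data, fix $e,w,w'$ and divide the intervals into at most $2+\log_2L$ classes.

*Case 1: $\delta<1$.* Choose $\hat a=a_i$ and $\hat b=b_j$. Then $\hat a+\hat b=\lfloor\zeta\rfloor$ is determined by $k$.

*Case 2: $2^\sigma\le\delta<2^{\sigma+1}$ for an integer $0\le\sigma\le\log_2L$.* Obtain $\hat a$ and $\hat b$ by rounding $a_i$ and $b_j$ up to multiples of $2^{\sigma-1}$. Then $\hat a+\hat b$ is a multiple of $2^{\sigma-1}$ in $(\zeta-2^{\sigma+1},\zeta]$. This leaves four values for each $k$.

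Within a class, each of $\hat a$, $\hat b$ and $\hat a+\hat b$ takes at most $4n$ values. Hence the class contributes at most $S_W(4n)$ points $\hat t$. □

## 5. Lower bounds: Realizing sums and differences in networks

A set $R$ as in Definition 3.1 immediately gives many crossings at few radii. The difficulty is to make these crossings optimal. Crossings at the same radius must cover equally many customers, and no solution may cover that many at a smaller radius.

Throughout this section, $w,w'\le W$ are positive integers.

### 5.1. Making ranks additive

The first step replaces $R$ by a configuration in which the rank of a sum is the sum of the ranks. It uses almost linear hashing, in the spirit of Pătraşcu's reduction of 3SUM to its convolution version [12]. Here the differences have to be kept distinct as well.

**Lemma 5.1.** *Let $N\ge1$, $P=16N$, $K=(w+w')N$ and $D=PK$. There are integers $\alpha_i,\beta_i,\gamma_i\in[Ki,K(i+1))$, $0\le i<P$, and a set $H$ of at least $S_{w,w'}(N)/16$ index pairs $(i,j)$ with $i+j<P$ such that*

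(a) *$\alpha_i+\beta_j=\gamma_{i+j}$ for all $(i,j)\in H$,*

(b) *the numbers $w'\beta_j-w\alpha_i$, $(i,j)\in H$, are pairwise distinct.*

**Proof.** Take an extremal set $R\subset\mathbb Z^2$, and keep one pair for each value of $\pi(a,b)=w'b-wa$. Then $|R|=S_{w,w'}(N)\le N^2$. Let $A,B,C$ be the value sets of $a$, $b$ and $a+b$. Write $\{\cdot\}$ for the fractional part and $\|\cdot\|$ for the distance to the nearest integer. Choose $\theta,\xi,\eta\in[0,1)$ uniformly and independently, and put
$$f_A(a)=\lfloor D\{\theta a+\xi\}\rfloor,\qquad f_B(b)=\lfloor D\{\theta b+\eta\}\rfloor,\qquad f_C(c)=\lfloor D\{\theta c+\xi+\eta\}\rfloor .$$

Call $(a,b)\in R$ *separated* if

- $\|\theta(a-a')\|$, $\|\theta(b-b')\|$ and $\|\theta(a+b-c')\|$ are at least $1/P$ for all $a'\in A\setminus\{a\}$, $b'\in B\setminus\{b\}$ and $c'\in C\setminus\{a+b\}$, and
- $\|\theta(\pi(a,b)-\pi(a',b'))\|\ge(w+w')/D$ for all other pairs $(a',b')\in R$.

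A nonzero integer multiple of $\theta$ is uniform modulo one. Separation therefore fails with probability at most $6N/P+2N^2(w+w')/D=1/2$. This event depends on $\theta$ only.

Next write
$$D\{\theta a+\xi\}=Ki+i'+i'',\qquad D\{\theta b+\eta\}=Kj+j'+j'',$$
with integers $0\le i,j<P$ and $0\le i',j'<K$, and with $i'',j''\in[0,1)$. Given $\theta$, these six quantities are independent and uniform. With conditional probability at least $1/8$ they satisfy $i+j<P$, $i'+j'<K$ and $i''+j''<1$. In that case
$$i+j<P\quad\text{and}\quad f_C(a+b)=f_A(a)+f_B(b)\in[K(i+j),K(i+j+1)). \tag{2}$$

Fix $\theta,\xi,\eta$ such that at least $|R|/16$ pairs are separated and satisfy (2), and let $H$ consist of their index pairs $(i,j)$. Set $\alpha_i=f_A(a)$ if $a$ is the only element of $A$ mapped into $[Ki,K(i+1))$, and set $\alpha_i=Ki$ if there is no such unique element. Define $\beta$ and $\gamma$ likewise. For a separated pair, each of $a$, $b$ and $a+b$ is alone in its block, so (2) gives (a).

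Finally,
$$w'f_B(b)-wf_A(a)\equiv D\big(\theta\pi(a,b)+w'\eta-w\xi\big)+(wi''-w'j'')\pmod D,$$
where the last term lies in $(-w',w)$. If the left-hand sides agreed for two selected pairs, then $\|\theta(\pi(a,b)-\pi(a',b'))\|<(w+w')/D$, contrary to separation. This proves (b), and it also shows that different selected pairs have different index pairs. □

### 5.2. Cores and dumbbells

A *core* of width $\nu$ and length $\Lambda>2$ has two hubs $s,s'$ and two groups of $\nu$ further nodes. Edges of length one join $s$ to the first group and $s'$ to the second. All $\nu^2$ edges between the groups are present and have length $\Lambda-2$. The core contains no customers.

Every point $x$ of the core lies on a shortest $s$–$s'$ path. It therefore has a *coordinate* $t=d(s,x)=\Lambda-d(s',x)$. Each coordinate in $(1,\Lambda-1)$ belongs to $\nu^2$ points, all in the interior of edges.

Let $2\le P\le D$ be integers. Let $\alpha_0<\alpha_1<\cdots$ and $\beta_0<\beta_1<\cdots$ be nonempty sequences of at most $P$ integers in $[0,D)$, and extend them by
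$$\alpha_i=\beta_i=i\qquad(-P\le i<0).$$
The *dumbbell* $\mathcal D(\alpha,\beta,\nu)$ consists of a core of width $\nu$ and length $\Lambda=4WD$, together with two pendant paths. The path at $s$ carries customers $v_i$ of weight $w$ at distances $2D+\alpha_i$ from $s$. The path at $s'$ carries customers $v'_j$ of weight $w'$ at distances $2D+\beta_j$ from $s'$. For $\nu=1$ the dumbbell is a path.

Placing two sequences on opposite sides of a center is a familiar way to encode $(\min,+)$-convolutions, see [3,4,6]. Radii are written as
$$z(\rho)=\frac{ww'}{w+w'}\,(4D+\Lambda+\rho),\qquad\rho\in\mathbb R.$$

**Lemma 5.2.** *Let a dumbbell be part of a network in which the distances between its points are unchanged.*

(a) *If a point covers more than $2P$ of its customers at radius $z(\rho)$, then it covers at most $2P+2+i+j$ of them, for some indices $i,j$ with $\alpha_i+\beta_j\le\rho$.*

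(b) *For $i,j\ge0$, the coordinate*
$$t_{ij}=\frac{w'(2D+\Lambda+\beta_j)-w(2D+\alpha_i)}{w+w'}$$
*lies in $(1,\Lambda-1)$. At radius $z(\alpha_i+\beta_j)$, a core point $x$ with this coordinate covers exactly $2P+2+i+j$ customers of the dumbbell, and its weighted distances to $v_i$ and $v'_j$ equal the radius. All other points sufficiently close to $x$ cover fewer of these customers.*

**Proof.** (a) Each side has at most $2P$ customers, so customers on both sides are covered. Let $i$ and $j$ be the largest covered indices. Then at most $(P+i+1)+(P+j+1)$ customers are covered, and
$$4D+\Lambda+\alpha_i+\beta_j=d(v_i,v'_j)\le z(\rho)/w+z(\rho)/w'=4D+\Lambda+\rho.$$

(b) The numerator of $t_{ij}$ exceeds $\Lambda-3WD=WD\ge w+w'$. Hence $t_{ij}>1$, and by symmetry $\Lambda-t_{ij}>1$. Substitution gives
$$w(2D+\alpha_i+t_{ij})=w'(2D+\beta_j+\Lambda-t_{ij})=z(\alpha_i+\beta_j).$$
So exactly the customers up to $v_i$ and up to $v'_j$ are covered. A sufficiently small move along the edge gains no customer and loses $v_i$ or $v'_j$. □

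### 5.3. Two or more facilities

For the sequences of Lemma 5.1, a pair $(i,j)\notin H$ may have $\alpha_i+\beta_j<\gamma_{i+j}$. A single facility would prefer it to the pairs in $H$. A second facility removes this advantage, because it can be made to require the radius $z(\gamma_{i+j})$ anyway.

**Theorem 5.3.** *Let $p\ge2$ and $N,\nu\ge1$. There is an instance with weights in $\{w,w'\}$, at most $64pN$ customers, at most $3\nu^2+64pN$ edges and integer edge lengths $O(W^3N^2)$, in which at least $\nu^2S_{w,w'}(N)/16$ defining points are facilities of isolated optimal solutions. For $\nu=1$ the network is a path.*

**Proof.** Take $P,K,D,\alpha,\beta,\gamma,H$ from Lemma 5.1. Let $\mathcal D_1=\mathcal D(\alpha,\beta,\nu)$, and let $\mathcal D_2,\dots,\mathcal D_p$ be copies of $\mathcal D(\gamma,(0),1)$. Join them end to end by bridges of length $18W^2D>2z(D)$. At radii up to $z(D)$, no point covers customers of two dumbbells. The first dumbbell has $4P$ customers and each of the others has $3P+1$, which gives the stated size bounds.

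Fix $(i^*,j^*)\in H$ and put
$$\ell=i^*+j^*,\qquad T=2P+2+\ell,\qquad z^*=z(\gamma_\ell).$$
Choose $x_1$ in $\mathcal D_1$ with coordinate $t_{i^*j^*}$, and choose $x_2,\dots,x_p$ in the other dumbbells with their coordinate $t_{\ell0}$. By Lemmas 5.1(a) and 5.2(b), the tuple $X=(x_1,\dots,x_p)$ covers exactly $pT$ customers at radius $z^*$. Let $k-1$ be the number of uncovered customers. Since $pT>p$, this value of $k$ is admissible.

*No point covers more than $T$ customers at radius $z^*$.* In $\mathcal D_1$ one has $\alpha_i\ge Ki$ and $\beta_j\ge Kj$, also for negative indices. Thus $\alpha_i+\beta_j\le\gamma_\ell<K(\ell+1)$ implies $i+j\le\ell$, and Lemma 5.2(a) applies. In the other dumbbells, the second sequence has indices $j\le0$ and values $j$. If $i+j\ge\ell$ there, then $i\ge\ell$. Since $\gamma$ is a strictly increasing integer sequence,
$$\gamma_i+j\ \ge\ \gamma_\ell+(i+j-\ell). \tag{3}$$
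So $\gamma_i+j\le\gamma_\ell$ again implies $i+j\le\ell$. Inequality (3) also shows that, at a radius smaller than $z^*$, no point covers $T$ customers of any of $\mathcal D_2,\dots,\mathcal D_p$.

*The solution $X$ is optimal.* Suppose that $p$ points cover at least $pT$ customers at a radius smaller than $z^*$. Then they cover disjoint sets of exactly $T$ customers each, and all these sets lie in $\mathcal D_1$. This is impossible, since $p\ge2$ and $\mathcal D_1$ has only $4P<2T$ customers. Hence $z_k=z^*$ and $X\in\mathcal X_k$.

By the last statement of Lemma 5.2(b), $X$ is an isolated point of $\mathcal X_k$. Its outliers are exactly the uncovered customers. The facility $x_1$ serves $v_{i^*}$ and $v'_{j^*}$ at weighted distance $z_k$, and their distance functions cross at $x_1$ with slopes of opposite sign. Therefore $x_1\in Y_k$.

By Lemma 5.1(b), the coordinates $t_{i^*j^*}$ are pairwise distinct over $H$. This leaves $\nu^2|H|$ choices of $x_1$. □

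**Proof of Theorem 3.4.** The upper bounds follow from Corollary 4.2, Theorem 4.3 and Lemma 3.2. For the lower bounds, apply Theorem 5.3 with $N=\lfloor n/(128p)\rfloor$, with weights attaining $S_W(N)$, and with $\nu=\lfloor\sqrt{m/6}\rfloor$ or $\nu=1$. By Lemma 3.2, $S_W(N)=\Omega(S_W(n))$. A universal FDS has to contain every facility of every isolated optimal solution. □

### 5.4. One facility

Without a second facility, the competing pairs have to be excluded by other means. The first method uses a subadditive sequence. It is a digit construction of the kind introduced by Ruzsa (see [9,10]), with the digits reversed so that every carry is penalized.

**Lemma 5.4.** *Let $w,w'$ be coprime, $q=w+w'$ and $Q=q^r$ with $r\ge1$. There are a function $g:\{0,\dots,Q-1\}\to\{0,\dots,Q^2-1\}$ and a set $J$ of $\binom{q+1}2^r$ pairs $(u,u')$ with $u+u'<Q$ such that*

(a) *$g(u)+g(u')\ge g(u+u')$ whenever $u+u'<Q$, with equality on $J$,*

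(b) *the numbers $w'g(u')-wg(u)$, $(u,u')\in J$, are pairwise incongruent modulo $Q^2$.*

**Proof.** For $u=\sum_{\tau=0}^{r-1}u_\tau q^\tau$ in base $q$, put $g(u)=\sum_\tau u_\tau q^{2(r-1-\tau)}$. Let $J$ consist of the pairs with $u_\tau+u'_\tau<q$ for all $\tau$. A carry replaces $q$ units of one digit by one unit of the next digit, which has a smaller coefficient in $g$. This proves (a).

Each number $e_\tau=w'u'_\tau-wu_\tau$ lies in $[-w(q-1),w'(q-1)]$, an interval of length less than $q^2$. Hence the residue in (b) determines $e_{r-1},e_{r-2},\dots,e_0$ in turn. Two digit pairs with the same $e_\tau$ differ by a multiple of $(w',w)$, so their sums differ by the same multiple of $q$. On $J$ this multiple must be zero. □

**Proof of Theorem 3.5, upper bound and part (a).** The upper bound is Corollary 4.2, since $Y_k=\mathcal X_k$.

For (a), consider the dumbbell $\mathcal D(\alpha,\alpha,\nu)$ with $P=Q$, $D=Q^3$ and $\alpha_i=Q^2i+g(i)$ for $0\le i<Q$. For $0\le\ell<Q$,
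$$i+j\ge\ell\quad\Longrightarrow\quad\alpha_i+\alpha_j\ge\alpha_\ell. \tag{4}$$
For $i,j\ge0$ with $i+j=\ell$, this is Lemma 5.4(a). For $i,j\ge0$ with $i+j>\ell$, it follows from $\alpha_\ell<Q^2(\ell+1)$. If one index is negative, the argument for (3) applies.

By (4) and Lemma 5.2(a), covering $2Q+2+\ell$ customers requires a radius of at least $z(\alpha_\ell)$. For $(i,j)\in J$ with $i+j=\ell$, the points with coordinate $t_{ij}$ attain this radius, so they are optimal for $k=2Q-1-\ell$. Their coordinates are distinct by Lemma 5.4(b). Thus an instance with $4q^r$ customers and at most $3\nu^2+4q^r$ edges satisfies
$$|Y|\ge\nu^2\binom{q+1}{2}^r. \tag{5}$$
Take $(w,w')=(1,1)$ if $W=1$ and $(w,w')=(W-1,W)$ otherwise. Choose $r$ maximal with $8q^r\le n$, and $\nu=\lfloor\sqrt{m/6}\rfloor$ or $\nu=1$. □

**Proof of Theorem 3.6.** The upper bounds follow from the number of equilibrium points and from Theorem 4.3.

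For $p=1$, use (5) with $r=1$, $w'=w+1$ and $q=2w+1\le n/8$ maximal. All optimal sets are finite, so every universal FDS contains $Y$.

For $p\ge2$, use Theorem 5.3 with $N$ and $\nu$ as in the proof of Theorem 3.4, and with $(w,w')=(N,N+1)$. The pairs of nonnegative integers with $a+b<N$ show that $S_{N,N+1}(N)\ge\binom{N+1}2$. □

The second method uses customers that can be reached through both hubs. They reward the pairs in $H$ with one additional covered customer. This takes $O(P^2)$ customers, and at the same cost each index can be refined into a copy of the digit construction.

**Proof of Theorem 3.5(b).** Let $w=w'=1$. Take $P,D,\alpha,\beta,\gamma,H$ from Lemma 5.1, and take $g,J$ from Lemma 5.4 with $P\le Q=2^r<2P$. Put $M=2DQ^2$ and $\Gamma=2PQM$. For $0\le i<P$ and $0\le u<Q$, define
$$a(i,u)=M(2Qi+u)+2Dg(u)+\alpha_i .$$
Define $b(i,u)$ and $c(i,u)$ in the same way, with $\beta_i$ and $\gamma_i$ in place of $\alpha_i$. The last two terms add up to less than $M$. Hence all three functions increase in the lexicographic order and take values in $[0,\Gamma)$. Set $a(P,0)=b(P,0)=\Gamma$.

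*The multiplicities.* Let $\mathbf 1_H$ be the indicator function of $H$. Put
$$U(i,j)=(2P+Q-i-j)^2-\mathbf 1_H(i,j)\qquad(0\le i,j<P),$$
and $U(i,j)=0$ if $i=P$ or $j=P$. For $0\le i,j<P$, let
$$\mu_{ij}=U(i,j)-U(i+1,j)-U(i,j+1)+U(i+1,j+1).$$
These integers are nonnegative. For $i,j\le P-2$, the squares contribute $2$ and the indicators at least $-2$. For the remaining indices it suffices that $U$ is nonnegative and nonincreasing in each argument. By telescoping,
$$\sum_{i'\ge i,\ j'\ge j}\mu_{i'j'}=U(i,j). \tag{6}$$

*The network.* Start with a core of width $\nu$ and length $\Lambda=4\Gamma$. A customer of *type* $(a,b)$ is a node joined to $s$ by an edge of length $\Lambda+a$ and to $s'$ by an edge of length $\Lambda+b$. Add

- one customer of type $(a(i,u),\Gamma)$ and one of type $(\Gamma,b(i,u))$, for $0\le i<P$ and $1\le u<Q$;
- $\mu_{ij}$ customers of type $(a(i+1,0),\,b(j+1,0))$, for $0\le i,j<P$.

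Their number is $n_1=2P(Q-1)+U(0,0)=O(N^2)$. Further customers, called *guards*, are attached as leaves. There are $n_1+1$ guards at distance $\Lambda+a(0,0)$ from $s$, and $n_1+1$ guards at distance $\Lambda+b(0,0)$ from $s'$. Every new $s$–$s'$ path has length at least $2\Lambda$, so the coordinates in the core are unchanged.

*Counting covered customers.* Consider a radius $z=(3\Lambda+\rho)/2$ with $\rho<\Gamma$, so that $z<2\Lambda$. A point that covers at least $2n_1+2$ customers must cover guards on both sides. A point on a new edge at one hub has distance at least $\Lambda$ from the other hub, and hence at least $2\Lambda$ from the guards there. So a point that covers guards on both sides lies in the core, say with coordinate $t$.

Put $\rho_1=z-\Lambda-t$ and $\rho_2=z-2\Lambda+t$, so that $\rho_1+\rho_2=\rho$. Covering the guards means $\rho_1\ge a(0,0)\ge0$ and $\rho_2\ge b(0,0)\ge0$, whence $\rho_1,\rho_2<\Gamma$. A customer of type $(a,b)$ is covered if and only if $a\le\rho_1$ or $b\le\rho_2$. Let $(i,u)$ and $(j,u')$ be lexicographically maximal with $a(i,u)\le\rho_1$ and $b(j,u')\le\rho_2$.

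The point then covers all guards, $(Q-1)(i+j)+u+u'$ customers of the first kind and, by (6), $U(0,0)-U(i,j)$ customers of the second kind. The total is
$$\Phi(i+j)+u+u'+\mathbf 1_H(i,j), \tag{7}$$
where $\Phi(\ell)=2n_1+2+U(0,0)+(Q-1)\ell-(2P+Q-\ell)^2$. Note that $\Phi(\ell)-\Phi(\ell-1)\ge3Q$ for $\ell\le2P$.

*Optimality.* Fix $(i_0,j_0)\in H$ and $(u_0,u_0')\in J$, and put $\ell=i_0+j_0$ and $h=u_0+u_0'$. Then $a(i_0,u_0)+b(j_0,u_0')=c(\ell,h)$. For $\rho=c(\ell,h)$, the $\nu^2$ points with coordinate
$$t=\tfrac12\big(\Lambda+b(j_0,u_0')-a(i_0,u_0)\big)\in(1,\Lambda-1) \tag{8}$$
have $\rho_1=a(i_0,u_0)$ and $\rho_2=b(j_0,u_0')$. They cover $T=\Phi(\ell)+h+1$ customers, including all $2n_1+2$ guards.

Suppose that some point covers at least $T$ customers for a value $\rho\le c(\ell,h)$. Its indices satisfy $a(i,u)+b(j,u')\le c(\ell,h)$, and therefore
$$2Q(i+j)+u+u'\le2Q\ell+h.$$
In particular $i+j\le\ell$. If $i+j<\ell$, then (7) is at most $\Phi(\ell)-3Q+2Q-1<T$. Hence $i+j=\ell$ and $u+u'\le h$. Now (7) reaches $T$ only if $u+u'=h$ and $(i,j)\in H$. Lemmas 5.1(a) and 5.4(a) then give
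$$\rho\ge a(i,u)+b(j,u')\ge c(\ell,h).$$
So the points (8) are optimal for the value of $k$ that requires $T$ covered customers.

*Distinctness.* Modulo $2D$, the difference $b(j_0,u_0')-a(i_0,u_0)$ determines $\beta_{j_0}-\alpha_{i_0}\in(-D,D)$, and hence $(i_0,j_0)$. Modulo $M$ it then determines $g(u_0')-g(u_0)$ modulo $Q^2$, and hence $(u_0,u_0')$. Consequently,
$$|Y|\ge\nu^2|H|\,|J|\ge\nu^2\,S_1(N)\,N^{\log_23}/16 .$$

The instance has $O(N^2)$ customers and at most $3\nu^2+O(N^2)$ edges. Choose $\nu=\lfloor\sqrt{m/6}\rfloor$ and $N=\lfloor\varepsilon\sqrt n\rfloor$ for a small constant $\varepsilon>0$. Lemma 3.2 gives the exponent $(\kappa_1+\log_23)/2$, which exceeds $1.688$ by Theorem 3.3(a). □

## 6. Conclusions

In this paper the sites needed to analyze a p-k-max problem for all values of $k$ were counted. With weights up to $n$, the equilibrium points form a candidate set of optimal worst-case order. With bounded integer weights and fixed $p\ge2$, the worst-case number of defining points is $\Theta(m\,S_W(n))$. Any improvement of its exponent, from above or from below, is therefore an improvement for the sums-differences problem, and conversely.

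Two gaps remain. For one facility and unit weights, the exponent was only placed between $(\kappa_1+\log_23)/2$ and $\kappa_1$ on general networks, and between $\log_23$ and $\kappa_1$ on paths. Moreover, it is not known whether the dependence on the edge lengths in Theorem 4.3 is necessary.
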